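# On the Limits of Lossless Compression for Prototype Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor rule can often discard most of its prototypes without changing its predictions. Kerem and Weiss combined such a lossless scheme, ProtoComp, with the learning rule OptiNet. They left open its compression rate under the Tsybakov margin condition, and conjectured that it remains lossless in $\ell_p$. We prove the conjecture and determine the rate in $\ell_p^d$ for all $d\ge2$ and $1<p<\infty$. For Hölder exponent $\beta$ and margin exponent $\alpha$, the worst-case rate has exact order

$$n^{-\frac{2\beta+\min\{\alpha\beta,\theta\}}{2\beta+d}},\qquad \theta=\frac{dq}{d-1+q},\quad q=\min\{p,2\},$$

with an extra factor $\log n$ when $\alpha\beta=\theta$. The margin therefore stops helping at a critical value, which is $2d/(d+1)$ in Euclidean space. One distribution attains this rate at all large sample sizes, against every lossless selection of prototypes. We then show that redesigning the net of OptiNet, with polylogarithmic slack, moves the critical value to $d-(d-1)/q$ and no further.

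## Introduction

Sample compression asks how much of a dataset a learner must keep in order to predict well (Littlestone and Warmuth 1986). For a parametric model the answer is often a constant. In non-parametric classification it grows with the sample size $n$, and one would like to know how fast.

**Prototype learning rules.** A prototype rule stores a few labeled points and predicts the label of the nearest one. Under standard density, $\beta$-Hölder and $\alpha$-Tsybakov conditions, the minimax excess error is of order $n^{-\beta(1+\alpha)/(2\beta+d)}$ (Audibert and Tsybakov 2007). OptiNet (Hanneke et al. 2021) uses a $\gamma$-net of a sample as its prototypes. Kerem and Weiss (2023) showed that for $\gamma=n^{-1/(2\beta+d)}$ it is near minimax with $O(\gamma^{-d})$ prototypes. Comparable guarantees hold for subsampled $k$-NN rules (Xue and Kpotufe 2018; Györfi and Weiss 2021). More recent error bounds for Voronoi partition rules are due to Bettinger, Portier, and Saumard (2026) and Györfi, Kroll, and Walk (2026).

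To reduce the count, Kerem and Weiss apply ProtoComp, which deletes every prototype whose neighbors all share its label. Under a geometric margin condition, they bound the number of survivors in terms of the packing number of a neighborhood of the decision boundary. In their example with $\alpha=\beta=1$ and a smooth boundary, this gives $O(\gamma^{1-d}\log n)$. They leave open the rate under the Tsybakov condition. They prove that simultaneous deletion is lossless in $\ell_2$, and conjecture the same for $1<p<\infty$.

In computational geometry this operation is known as Voronoi editing (Toussaint, Bhattacharya, and Poulsen 1984). Its output size serves as a benchmark for condensing heuristics (Flores-Velazco and Mount 2019). For Euclidean data in general position, no smaller subset gives the same classifier (Rohrer and Weber 2023). These results concern a given dataset and do not provide rates.

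**Main contributions.** We first prove the $\ell_p$ conjecture and show that every lossless subset contains the output of ProtoComp (Theorem 1). In Euclidean space, even freely placed prototypes can save at most a factor of two. Lower bounds for ProtoComp are thus lower bounds for lossless compression itself.

Our main result is the exact size of that output (Theorems 2 and 3). Only $O(\gamma^{\alpha\beta-d})$ net points have margin below $\gamma^\beta$, which suggests that about this many survive. We show that this is correct for $\alpha\beta<\theta$ and fails from $\alpha\beta=\theta$ onward. The obstruction comes from prototypes that face a gap in the support. Their number is governed by the smoothness of the norm.

Finally, we ask whether a better net avoids the obstruction. A net in which a sparse outer layer hides the inner layers does polynomially better beyond $\theta$. It saturates at a second critical value, which no net can pass (Theorem 4).

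Our counting argument follows the entropy method of Arias-Castro et al. (2005) for random points on regular graphs. Our graphs are regular on one side only, like the convex functions of Bronshtein (1976). For $p=2$ the count has the classical exponent for random points in convex position (Bárány 2001). The improved net adapts the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975). We prove all the versions that we use.

## Problem setup

Let $d\ge2$ and $1<p<\infty$, and equip $\mathbb R^d$ with the $\ell_p$ norm $\|\cdot\|$. The pair $(X,Y)$ takes values in $\mathbb R^d\times\{1,\dots,M\}$, where $M\ge2$. The marginal $\mu$ of $X$ has a density $f$ and support $\mathcal S$. Put $P_j(x)=\mathbb P\{Y=j\mid X=x\}$, let $g^*$ be a Bayes rule, and define

$$\Delta_j(x)=P_{g^*(x)}(x)-P_j(x),\qquad \eta(x)=\min_{j\ne g^*(x)}\Delta_j(x).$$

The excess error of a classifier $g$ is $\int\Delta_{g(x)}(x)\,\mu(dx)$.

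**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for an open $\ell_p$ ball, $\operatorname{dist}$ for $\ell_p$ distance, and $\lambda$ for Lebesgue measure. Positive constants $c,C$ may vary between occurrences. They depend only on $d,p,M$ and the parameters in Definition 1 below. Throughout, $n$ is sufficiently large and

$$\gamma=n^{-\frac1{2\beta+d}},\qquad q=\min\{p,2\},\qquad \theta=\frac{dq}{d-1+q}\in(1,2).$$

The proofs appear in the supplementary material.

### Prototype learning rules

The learner has $n$ labeled samples and an independent unlabeled sample $\mathbf X'_m$ of size $m\ge\gamma^{-d}$.

For $\gamma\le\bar\gamma\le1$, a *$(\gamma,\bar\gamma)$-net* is a subset of $\mathbf X'_m$ whose points are at least $\gamma$ apart and which comes within $\bar\gamma$ of every point of $\mathbf X'_m$. It is chosen as a function of $\mathbf X'_m$. A *$\gamma$-net* is the case $\bar\gamma=\gamma$. The usual *greedy net* scans $\mathbf X'_m$ in order and accepts each point at distance at least $\gamma$ from those already accepted.

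**OptiNet** gives each net point $a$ the plurality label $Y(a)$ of the labeled samples in its Voronoi cell. This yields a labeled set $\mathcal D$ and its nearest-neighbor rule $g_{\mathcal D}$.

A prototype $b$ is a *neighbor* of $a$ if some $x\in\mathbb R^d$ satisfies

$$\|x-a\|<\|x-b\|<\|x-a'\|\quad\text{for all prototypes }a'\notin\{a,b\}.\tag{1}$$

**ProtoComp** returns the set $\widetilde{\mathcal D}$ of prototypes that have a neighbor with a different label. If all labels agree, it keeps one prototype. Its compression rate is $\mathbb E|\widetilde{\mathcal D}|/n$.

Kerem and Weiss also admit ties in (1), broken by index. This can only enlarge the output, so losslessness and our lower bounds carry over. Our upper bounds use only the non-strict form of (1), so they carry over too.

## Lossless compression

Call two labeled sets *equivalent* if their nearest-neighbor rules agree $\lambda$-almost everywhere.

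**Theorem 1.** *With probability one, the following holds for every subset of $\mathbf X'_m$ and every labeling $\mathcal D$ of it that uses at least two labels.*

*(a) A subset of $\mathcal D$ is equivalent to $\mathcal D$ if and only if it contains $\widetilde{\mathcal D}$.*

*(b) If $p=2$, every finite labeled subset of $\mathbb R^d$ equivalent to $\mathcal D$ has at least $|\widetilde{\mathcal D}|/2$ points.*

The "if" direction of (a) is the conjecture of Kerem and Weiss. The converse extends the general-position result of Rohrer and Weber (2023) to random data in $\ell_p$. The proof of (a) works for every strictly convex norm.

## Error and compression

We use the conditions under which Kerem and Weiss analyze the error of OptiNet.

**Definition 1.** Let $0<\beta\le1$ and $0<\alpha\le d/\beta$. A distribution is *$(\alpha,\beta)$-regular* if it satisfies the following for some positive constants $\nu_0,\kappa,\gamma_0,L,c^*$.

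- *Strong density:* $f\ge\nu_0$ on $\mathcal S$, and $\mu(B_r(x))\ge\kappa f(x)r^d$ for all $x$ and $r\le\gamma_0$.
- *Hölder continuity:* $|P_j(x)-P_j(x')|\le L\|x-x'\|^\beta$ for all $j,x,x'$.
- *Tsybakov margin:* $\mu\{\eta\le t\}\le c^*t^\alpha$ for $0<t\le1$.

Strong density implies that $f$ and $\mathcal S$ are bounded, and that $\mu(B_r(x))\ge cr^d$ for $x\in\mathcal S$ and bounded $r$. The *geometric margin condition* with exponent $\xi$ requires $\eta(x)\ge\min\{c\operatorname{dist}(x,\{\eta=0\})^\xi,1\}$ for $\mu$-almost all $x$. Our upper bounds do not assume it.

Define

$$\Psi_n=\begin{cases}\gamma^{\alpha\beta-d},&\alpha\beta<\theta,\\ \gamma^{\theta-d}\log n,&\alpha\beta=\theta,\\ \gamma^{\theta-d},&\alpha\beta>\theta.\end{cases}$$

**Theorem 2.** *Let the distribution be $(\alpha,\beta)$-regular. With any $(\gamma,\bar\gamma)$-net, OptiNet has expected excess error at most $C\bar\gamma^{\beta(1+\alpha)}$. With any $\gamma$-net,*

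$$\mathbb E|\widetilde{\mathcal D}|\le C\,(m\gamma^d)^{1-\theta/d}\,\Psi_n.$$

**Theorem 3.** *There is an $(\alpha,\beta)$-regular distribution, depending only on $d,p,\alpha,\beta$, for which the greedy net satisfies*

$$\mathbb E|\widetilde{\mathcal D}|\ge c\,\Psi_n$$

*for all large $n$ and all $m\ge\gamma^{-d}$. It also satisfies the geometric margin condition with $\xi=\beta$.*

With $m=\lceil\gamma^{-d}\rceil$ and the greedy net, the error is minimax and the worst-case compression rate has exact order $\Psi_n/n$. With the choice $m\asymp\gamma^{-d}\log n$ of Kerem and Weiss, our bounds differ by less than a factor $\log n$.

Take for example $\alpha=\beta=1$. Since $\theta>1$, the rate is $n^{-3/(2+d)}$. So the exponent of Kerem and Weiss needs neither a geometric margin nor a smooth boundary, and their logarithm can be removed. The exponent cannot be improved over the class.

The value of $\theta$ has a simple informal explanation. Lower a unit ball onto a flat face of the support, in the direction where the ball is most pointed. At depth $t$ it covers a patch of width $h=t^{1/q}$. It meets a point of the greedy net once $h^{d-1}t\approx\gamma^d$. Hence about $h^{1-d}=\gamma^{\theta-d}$ prototypes can be touched from across a gap. These survive if another class lies on the far side, however large the margin is.

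**Remark.** The size bound in Theorem 2 also holds for ProtoCompApprox, the sample-based heuristic of Kerem and Weiss, in any deletion order. The proof needs only that each survivor $a$ satisfies (1) for a differently labeled net point $b$, with $a'$ ranging over the survivors.

## Further compression

The greedy net places its outermost points at random. A designed net can do better, by a limited amount.

**Theorem 4.** *(a) For the distribution of Theorem 3 and all sufficiently small $\bar\gamma$, every $(\gamma,\bar\gamma)$-net satisfies*

$$\mathbb E|\widetilde{\mathcal D}|\ge c\left(\bar\gamma^{\,\alpha\beta-d}+\bar\gamma^{-(d-1)/q}\right).$$

*(b) Let $\bar\gamma=3\gamma(\log n)^{3/\beta}$. There is a rule for choosing a $(\gamma,\bar\gamma)$-net such that, for every $(\alpha,\beta)$-regular distribution,*

$$\mathbb E|\widetilde{\mathcal D}|\le C\left(\gamma^{\alpha\beta-d}+\gamma^{-(d-1)/q}\right)\log n.$$

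By Theorem 2, the net in (b) has minimax error up to a polylogarithmic factor. Part (a) shows that its exponent is optimal among all nets with polylogarithmic ratio $\bar\gamma/\gamma$. In Euclidean space, the critical value of $\alpha\beta$ rises from $2d/(d+1)$ to $(d+1)/2$.

## Conclusion

Lossless compression of OptiNet benefits from the Tsybakov margin up to a threshold set by the norm, and a better net moves that threshold by an amount we have determined. Our lower bounds concern compression that preserves the classifier on all of $\mathbb R^d$, including gaps in the support. They do not apply to lossy schemes. We have not treated $p\in\{1,\infty\}$, and we do not know whether Theorem 4(b) holds with $\bar\gamma=\gamma$.

# Supplementary Material

The table lists the exponent $e$ in the compression rate $n^{-(2\beta+e)/(2\beta+d)}$, ignoring logarithms.

| Method | $e$ | Status |
|---|---|---|
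| OptiNet | $0$ | upper bound (Kerem and Weiss) |
| With ProtoComp; $p=2$, smooth boundary, $\alpha=\beta=\xi=1$ | $1$ | upper bound (Kerem and Weiss) |
| With ProtoComp; greedy net | $\min\{\alpha\beta,\theta\}$ | tight (Theorems 2 and 3) |
| With ProtoComp; best net | $\min\{\alpha\beta,\,d-(d-1)/q\}$ | tight (Theorem 4) |

# Proofs

We use two properties of the norm.

**Strict convexity.** If $a\ne b$ and $\|z-a\|\le\|z-b\|$, then

$$\|z'-a\|<\|z'-b\|\qquad\text{for all }z'\in[z,a]\setminus\{z\}.\tag{2}$$

Indeed, $\|z'-b\|\ge\|z-b\|-\|z-z'\|\ge\|z'-a\|$. Equality throughout would put $z'$ on $[z,b]$ with $\|z-b\|=\|z-a\|$, forcing $b=a$. In particular, the bisector of $a$ and $b$ meets each ray from $a$ or $b$ at most once, so it is a closed null set.

**Smoothness.** Let $1/2\le\|x-a\|\le1$. Let $u$ be the Euclidean unit inner normal at $a$ to the $\ell_p$ sphere centered at $x$. The gradient of $\|\cdot-x\|^p$ is $(q-1)$-Hölder on bounded sets, and at $a$ it equals $-su$ with $c\le s\le C$. Thus

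$$\|x-b\|^p\le\|x-a\|^p+s\langle u,a-b\rangle+C|b-a|^q\qquad\text{if }|b-a|\le1.\tag{3}$$

Consequently there is a constant $K\ge1$ such that

$$\|x-b\|\ge\|x-a\|\quad\Longrightarrow\quad\langle u,b-a\rangle\le K|b-a|^q.\tag{4}$$

For $|b-a|>1$ the last inequality is trivial.

## Proof of Theorem 1

For $x\in\mathbb Q^d$ and distinct sample points $a,b$, let $z(x,a,b)$ be the point where $[x,b]$ meets their bisector, if there is one. With probability one:

**(G)** No rational point lies on a bisector of two sample points, and each $z(x,a,b)$ lies on no such bisector except that of $a$ and $b$.

For the second claim, any other pair contains a point $a'\notin\{a,b\}$. Given the remaining sample points, a violation requires $a'$ to fall on a fixed sphere, which has probability zero. The first claim follows in the same way, and there are only countably many events to exclude.

**Lemma 5.** *Assume (G). Let $\mathcal D$ be as in Theorem 1 and let $x\in\mathbb Q^d$. Among the prototypes whose label differs from $g_{\mathcal D}(x)$, let $b$ be the nearest to $x$. Then $b$ is a neighbor of a prototype $a$ with $\|x-a\|<\|x-b\|$.*

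This $a$ has label $g_{\mathcal D}(x)$, so it belongs to $\widetilde{\mathcal D}$. Hence any subset containing $\widetilde{\mathcal D}$ predicts $g_{\mathcal D}(x)$ at every rational $x$. Both rules are locally constant off the bisectors, so they agree almost everywhere.

Conversely, let $a\in\widetilde{\mathcal D}$ have a differently labeled neighbor $b$. Condition (1) is open, so it has a rational witness $x$. By (2), the only nearest prototypes of $z=z(x,a,b)$ are $a$ and $b$. By (G), a small ball around $z$ meets no other bisector. Moving from $z$ toward $a$ or $b$ shows that $g_{\mathcal D}$ takes both labels on open subsets of this ball, and also that $b\in\widetilde{\mathcal D}$. A subset omitting $a$ has a constant nearest prototype on the ball, so it is not equivalent to $\mathcal D$. This proves (a).

For (b), let $\mathcal D'$ be equivalent to $\mathcal D$. Near $z$, the label changes across the hyperplane bisecting $a$ and $b$. An open piece of a hyperplane cannot be covered by finitely many other hyperplanes, so this one also bisects two points of $\mathcal D'$. Reflection in it exchanges $a$ and $b$. The coordinates of either point are therefore rational functions of those of the other and of $\mathcal D'$.

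Join each $a\in\widetilde{\mathcal D}$ to such a $b$. The resulting graph has at most $|\widetilde{\mathcal D}|/2$ components. All $d|\widetilde{\mathcal D}|$ coordinates of its vertices lie in the field generated by the coordinates of $\mathcal D'$ and of one vertex per component. Almost surely, the sample coordinates are algebraically independent over $\mathbb Q$. Comparing transcendence degrees gives $d|\widetilde{\mathcal D}|\le d|\mathcal D'|+d|\widetilde{\mathcal D}|/2$. ∎

### Proof of Lemma 5

As in the Euclidean argument of Kerem and Weiss, walk along the segment from $b$ to $x$. Initially $b$ is the unique nearest prototype, and at $x$ it is not nearest. Let $z$ be the first point where another prototype $a$ ties with $b$. Then $z=z(x,a,b)$, so by (G) all other prototypes are strictly farther from $z$. By (2), a small step from $z$ toward $a$ gives a witness for (1). Finally, $\|x-a\|\le\|x-z\|+\|z-b\|=\|x-b\|$, and (G) excludes equality. ∎

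## Proof of Theorem 2

Call a finite set *$r$-exposed* if each of its points lies on the boundary of an open ball of radius $r$ that misses the set. We need two lemmas, proved below.

**Lemma 6.** *Let $A=14L+1$ and consider any $(\gamma,\bar\gamma)$-net. Fix $x\in\mathcal S$ and $\bar\gamma\le r\le1$. With probability at least $1-Ce^{-c(r/\gamma)^\beta}$, every $z\in\mathcal S\cap B_r(x)$ has a prototype within distance $2r$, and all such prototypes $a$ satisfy $\Delta_{Y(a)}(z)\le Ar^\beta$.*

**Lemma 7.** *Fix $x\in\mathbb R^d$ and $R$ with $mR^d\ge1$. The largest $(R/4)$-exposed subset of $\mathbf X'_m\cap B_R(x)$ has expected size at most $C(mR^d)^{1-\theta/d}$.*

**Error.** Fix $x\in\mathcal S$ and put $\Delta=\Delta_{g_{\mathcal D}(x)}(x)$. Lemma 6 gives $\mathbb P\{\Delta>s\}\le Ce^{-cs/\bar\gamma^\beta}$ for all $s>0$. Since $\Delta$ is either zero or at least $\eta(x)$,

$$\mathbb E\Delta\le C(\eta(x)+\bar\gamma^\beta)\,e^{-c\eta(x)/\bar\gamma^\beta}.$$

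By the Tsybakov condition, the integral of this bound is at most $C\bar\gamma^{\beta(1+\alpha)}$.

**Size.** We record two facts.

**(E)** If $b$ is a neighbor of $a$ and $r\le\|a-b\|/4$, then $a$ lies on the boundary of a prototype-free open ball of radius $r$.

To see this, take a witness $x$ and put $s=\|x-b\|\ge\|a-b\|/2$. The ball $B_s(x)$ contains no prototype except $a$. It contains the ball of radius $s/2$ centered at $a+\frac s2\frac{x-a}{\|x-a\|}$, where any direction may be used if $x=a$. Now shrink this ball toward $a$.

**(P)** For each fixed $C'$ and all $R\le1$, an $R$-separated subset of $\{x\in\mathcal S:\eta(x)\le C'R^\beta\}$ has at most $CR^{\alpha\beta-d}$ points.

Indeed, the balls of radius $R/2$ around its points are disjoint, have mass at least $cR^d$, and lie in $\{\eta\le CR^\beta\}$.

By (P), at most $C\gamma^{\alpha\beta-d}$ prototypes have $\eta\le A\gamma^\beta$. Every other prototype lies in one of the sets

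$$\mathcal S_R=\{x\in\mathcal S:AR^\beta<\eta(x)\le A(2R)^\beta\},\qquad R=2^i\gamma\le1,\quad i\ge0.$$

By (P) again, $\mathcal S_R$ is covered by $CR^{\alpha\beta-d}$ fixed balls $B_R(x)$ with $x\in\mathcal S_R$.

Consider one such ball. On the event of Lemma 6 with $r=R$, all prototypes within $2R$ of $x$ have label $g^*(x)$. A survivor in $B_R(x)$ then has a neighbor at distance more than $R$. By (E), these survivors form an $(R/4)$-exposed set. Off this event, there are at most $C(R/\gamma)^d$ prototypes in the ball. The expected number of survivors in it is therefore at most

$$C(mR^d)^{1-\theta/d}+C(R/\gamma)^de^{-c(R/\gamma)^\beta}\le C(mR^d)^{1-\theta/d}.$$

Adding one for the case where all labels agree, we obtain

$$\mathbb E|\widetilde{\mathcal D}|\le1+C\gamma^{\alpha\beta-d}+Cm^{1-\theta/d}\sum_RR^{\alpha\beta-\theta}\le C(m\gamma^d)^{1-\theta/d}\Psi_n.\qquad∎$$

### Proof of Lemma 6

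For each $i\ge0$ with $2^ir\le1+\operatorname{diam}\mathcal S$, cover $\{z\in\mathcal S:\|z-x\|\le2^{i+3}r\}$ by $C$ balls of radius $2^{i-1}r$ centered in $\mathcal S$. Since $m\ge\gamma^{-d}$, all these balls meet $\mathbf X'_m$ except with probability

$$\sum_iCe^{-c(2^ir/\gamma)^d}\le Ce^{-c(r/\gamma)^d}.$$

Condition on an unlabeled sample for which they do. Then every $z\in\mathcal S$ has a prototype within $r+\max\{r,\|z-x\|/4\}$. This gives the first assertion.

Let $a$ be a prototype within $3r$ of $x$, with cell $V$. Any $z\in V\cap\mathcal S$ satisfies

$$\|z-x\|-3r\le r+\max\{r,\|z-x\|/4\},$$

and hence $\|z-x\|\le6r$. Also $V\supseteq B_{\gamma/2}(a)$, so $n\mu(V)\ge c\gamma^{-2\beta}$.

Suppose $\Delta_j(x)>(12L+1)r^\beta$. Then $P_{g^*(x)}-P_j\ge r^\beta$ on $V\cap\mathcal S$. The independent variables

$$W_i=\mathbb I_{\{X_i\in V\}}\left(\mathbb I_{\{Y_i=g^*(x)\}}-\mathbb I_{\{Y_i=j\}}\right)$$

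have mean at least $\mu(V)r^\beta$ and second moment at most $\mu(V)$. Apply Markov's inequality, using $e^{-sW_i}\le1-sW_i+s^2W_i^2$ with $s=r^\beta/2$. This gives

$$\mathbb P\{Y(a)=j\}\le\mathbb P\Big\{\sum_iW_i\le0\Big\}\le e^{-n\mu(V)r^{2\beta}/4}\le e^{-c(r/\gamma)^{2\beta}}.$$

A union bound over the labels and the at most $C(r/\gamma)^d$ such prototypes gives $\Delta_{Y(a)}(x)\le(12L+1)r^\beta$ for all of them, with the stated probability. Passing from $x$ to $z\in B_r(x)$ costs at most $2Lr^\beta$. ∎

### Proof of Lemma 7

Put $\Lambda=mR^d$ and rescale so that the exposing balls have radius 1. A set of volume $v$ now contains at most $C\Lambda v$ sample points in expectation.

**Reduction to graphs.** Each point $a$ of an exposed set has a unit normal $u_a$ for which the conclusion of (4) holds at all points $b$ of the set. Some coordinate of $u_a$ has absolute value at least $d^{-1/2}$. Split the set according to this coordinate and its sign. Split it further by a fixed grid of cubes of diameter at most 1, so small that $\sqrt d\,K|b-a|^q\le|b-a|/2$ within each cube. There are at most $C$ pieces, so it suffices to treat one type of piece.

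Center its cube at the origin and write $a=(y_a,z_a)\in\mathbb R^{d-1}\times\mathbb R$, with the distinguished coordinate last and positive. By (4), there are vectors $w_a$ with $|w_a|\le\sqrt d$ and

$$z_b\le z_a+\langle w_a,y_b-y_a\rangle+\sqrt d\,K|b-a|^q.$$

Using this also with $a,b$ exchanged gives $|b-a|\le C|y_b-y_a|$. Hence $z_b\le\phi_a(y_b)$, where

$$\phi_a(y)=z_a+\langle w_a,y-y_a\rangle+C|y-y_a|^q.$$

Fix a smooth $\chi\ge0$ equal to 1 on $[-1,1]^{d-1}$ and to 0 outside $[-2,2]^{d-1}$. The piece lies on the graph of $\phi=\min_a\chi\phi_a$. The functions $\chi\phi_a$ have uniformly $(q-1)$-Hölder gradients. Expanding the one that attains the minimum at $y$ shows that, for every convex combination $y=\sum_i\omega_iy_i$,

$$\sum_i\omega_i\phi(y_i)\le\phi(y)+C\max_i|y_i-y|^q.\tag{5}$$

**Counting discretized graphs.** Let $h=\Lambda^{-1/(d-1+q)}\le1$, and define $F=\lfloor\phi/h^q\rfloor$ on $h\mathbb Z^{d-1}$. By (5), the second differences of $F$ along the first axis are at most an integer constant $C_1$. They vanish outside a fixed set of $N\le Ch^{1-d}$ grid points, sum to zero, and determine $F$. Subtracting them from $C_1$ gives $N$ nonnegative integers with sum $C_1N$. So there are at most $2^{(C_1+1)N}$ possible functions $F$.

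**Enclosing the graphs.** Let $I$ be the multilinear interpolant of $h^qF$. Let $k(y)$ be the grid point nearest to $y$, and put

$$J(y)=2h^qF(k(y))-I(2k(y)-y).$$

Applying (5) to the corners of a grid cell gives $I\le\phi+Ch^q$. Applying it to the pair $y$, $2k(y)-y$ then gives $\phi\le J+Ch^q$. The piece therefore lies in

$$U_F=\{(y,z):y\in[-4,4]^{d-1},\ I(y)-Ch^q\le z\le J(y)+Ch^q\},$$

and every vertical interval in this definition is nonempty.

Both $I$ and $J$ vanish outside $[-4,4]^{d-1}$, and $\int I=h^{q+d-1}\sum F$. Reflection in a grid point preserves the cube of points nearest to it. Hence $\int J=2h^{q+d-1}\sum F-\int I=\int I$, and so $\lambda(U_F)\le Ch^q$.

The number $N_F$ of sample points in $U_F$ is binomial, so $\mathbb Ee^{N_F}\le e^{C\Lambda h^q}$. By Jensen's inequality,

$$\mathbb E\max_FN_F\le\log\sum_F\mathbb Ee^{N_F}\le C(h^{1-d}+\Lambda h^q)\le C\Lambda^{\frac{d-1}{d-1+q}}.$$

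The last exponent equals $1-\theta/d$. ∎

## Proof of Theorem 3

Let $v=e_d$ if $p\le2$, and $v=d^{-1/p}(1,\dots,1)$ if $p>2$. Then $\|v\|=1$, and for $y\perp v$ in any fixed bounded set,

$$c|y|^q\le\|v+y\|-1\le C|y|^q.\tag{6}$$

For $p\le2$ this follows from $\|v+y\|^p=1+\|y\|^p$. For $p>2$, the function $\|\cdot\|^p$ is strictly convex, its gradient at $v$ is parallel to $v$, and its Hessian there is positive definite.

**The distribution.** Use orthonormal coordinates whose last axis points along $v$, which we call upward. For $j\ge1$, tile the cube $[2^{-j},2^{1-j}]\times[0,2^{-j}]^{d-1}$ by dyadic cubes of side

$$R_j=2^{-\lceil jd/(\alpha\beta)\rceil}.$$

The number of these tiles is of order $R_j^{\alpha\beta-d}$, and $2\le R_j/R_{j+1}\le C$.

In a tile of side $R$, draw concentric cubes of sides $R/4$, $R/2$ and $3R/4$. The first cube is the *island*. The boundary of the second is the *fence*, and the boundary of the third is the *rim*. The open region between island and rim is the *moat*.

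Let $\mu$ be uniform on $[0,1]^d$ with all moats removed. Let $\delta(x)$ be the distance from $x$ to the union of the fences. Use only labels 1 and 2, with

$$P_1(x)-P_2(x)=\pm\min\{1,\delta(x)^\beta\},$$

where the sign is positive inside the fences and negative elsewhere. This function is $\beta$-Hölder, and the geometric margin condition holds with $\xi=\beta$.

For strong density, note that $\mathcal S$ meets a tile of side $R$ in a union of dyadic cubes of side $R/8$. A dyadic subcube of $[0,1]^d$ either lies in a tile or contains every tile whose interior it meets. In both cases, if it has positive mass then $\mathcal S$ fills at least a fraction $8^{-d}$ of it. For $x\in\mathcal S$ and $r\le1$, the ball $B_r(x)$ contains such a cube of side at least $cr$.

For the Tsybakov condition, let $x\in\mathcal S$ and $\delta(x)\le s\le1$. Fences in tiles of side $R_j$ are at distance at least $cR_j$ from $\mathcal S$. So $x$ is within $2s$ of a tile with $R_j\le Cs$. Since $\alpha\beta\le d$, this gives $|x|\le C(2^{-j}+s)\le Cs^{\alpha\beta/d}$. Thus $\mu\{\delta\le s\}\le Cs^{\alpha\beta}$, as required.

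**Survivors on one island.** Fix a tile of side $R$, a width $h$, and the depth $t=h^q/R^{q-1}$. For $w$ in the middle half of the top face of the island, put

$$U_w=\{w+y-sv:\ y\perp v,\ |y|\le h,\ 0\le s\le t\}.$$

**Lemma 8.** *There is a constant $\varepsilon>0$ such that the following holds for any $(\gamma,\bar\gamma)$-net when $h,\bar\gamma\le\varepsilon R$. All the sets $U_w$ lie in the island. With probability at least $1-Ce^{-c(R/\gamma)^\beta}$, whenever $U_w$ contains a prototype, the island contains a survivor $w+y-sv$ with $y\perp v$ and $|y|\le Ch$.*

Choose at least $c(R/h)^{d-1}$ points $w$, separated by a large constant times $h$. The survivors that Lemma 8 assigns to different $w$ are distinct. Suppose that each $U_w$ contains a prototype with probability at least a constant $c_1$. If $R\ge C_0\bar\gamma$ for a large enough $C_0$, the failure probability in Lemma 8 is below $c_1/2$. Then

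$$\mathbb E\,\#\{\text{survivors on the island}\}\ge c\,(R/h)^{d-1}.\tag{7}$$

**The greedy net.** Here $\bar\gamma=\gamma$. Take $h=R(\gamma/R)^{d/(d-1+q)}$. Then $h\le\varepsilon R$ for large $C_0$, and

$$\mu(U_w)\asymp h^{d-1}t=\gamma^d,\qquad (R/h)^{d-1}=(R/\gamma)^{d-\theta}.$$

Let $m_0=\lceil\gamma^{-d}\rceil$. For $i\le m_0$, consider the event that $X'_i\in U_w$ and no other of the first $m_0$ points lies in $U_w\cup B_\gamma(X'_i)$. On this event the greedy net accepts $X'_i$. These events are disjoint, and their total probability is at least

$$m_0\,c\gamma^d(1-C\gamma^d)^{m_0}\ge c_1,$$

where $c_1$ does not depend on $C_0$. Summing (7) over the tiles gives

$$\mathbb E|\widetilde{\mathcal D}|\ge c\,\gamma^{\theta-d}\sum_{j:\,R_j\ge C_0\gamma}R_j^{\alpha\beta-\theta}\ge c\,\Psi_n.\qquad∎$$

### Proof of Lemma 8

The island and the rim are at distance at least $c_0R$ from all fences, and at least $2c_0R$ from each other, for some $c_0\in(0,1)$. Choose $\varepsilon\le c_0/4$ so small that $A\varepsilon^\beta<c_0^\beta$ and the sets $U_w$ lie in the island. Put $r=\varepsilon R$, so that $t\le h\le r$.

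Cover the island and the rim by $C$ balls of radius $r$ centered on them, and apply Lemma 6 to each. With the stated probability, every point of the island or rim has a prototype within $2r$. Moreover, all prototypes within $2r$ of the island have label 1, and all those within $2r$ of the rim have label 2. Assume this event, and let $a_0\in U_w$ be a prototype.

Let $r_1$ denote the distance to the nearest prototype on this island, and $r_2$ the distance to the nearest prototype off it. Move upward from $w$ to the rim. The difference $r_2-r_1$ starts positive and ends negative. So some point $x=w+s_0v$ of the moat satisfies

$$0<r_2(x)-r_1(x)<t.$$

Since $r_1+r_2\ge2c_0R$ and $r_1(x)\le s_0+2r$, we have $c_0R/4\le s_0\le CR$. The upper bound in (6) now gives

$$r_1(x)\le\|x-a_0\|\le s_0+t+Ch^q/R^{q-1}\le s_0+Ct.$$

Take a rational point $x'$ of the moat, within $t$ of $x$, at which $r_1<r_2$ still holds. Apply Lemma 5 to the auxiliary labeling "on the island" or "off the island". Let $b$ be the off-island prototype nearest to $x'$. The lemma shows that $b$ is a neighbor of an island prototype $a$ with $\|x'-a\|<r_2(x')$. Therefore $\|x-a\|\le s_0+Ct$.

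Write $a=w+y-sv$, where $y\perp v$, $|y|\le CR$ and $0\le s\le CR$. The lower bound in (6) gives $\|x-a\|\ge s_0+c|y|^q/R^{q-1}$. Comparing the two estimates yields $|y|\le Ch$.

It remains to check the actual labels. The segment $[x',b]$ meets the rim at a point $z$, and some off-island prototype lies within $2r$ of $z$. By the choice of $b$,

$$\|x'-z\|+\|z-b\|=\|x'-b\|\le\|x'-z\|+2r.$$

Thus $b$ is within $2r$ of the rim and has label 2. Since $a$ has label 1, it survives. ∎

## Proof of Theorem 4

**Part (a).** In the proof of Theorem 3, take $t=C_2\bar\gamma$ and $h=(tR^{q-1})^{1/q}$. For $R\ge C_0\bar\gamma$ with $C_0$ large in terms of $C_2$, we have $t\le h\le\varepsilon R$. Each $U_w$ then contains a ball of radius $cC_2\bar\gamma$. If $C_2$ is large, Lemma 6 puts a prototype in this ball with probability at least $1/2$.

By (7), each such island has at least $c(R/\bar\gamma)^{(d-1)/q}$ survivors in expectation. A largest tile contributes $c\bar\gamma^{-(d-1)/q}$. The smallest tiles with $R_j\ge C_0\bar\gamma$ together contribute $c\bar\gamma^{\,\alpha\beta-d}$.

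**Part (b).** The layers of the net come from the following lemma.

**Lemma 9.** *Let $T\subset\mathbb R^d$ be finite and $0<\tau\le R$. There is $H\subseteq T$, with at most $C(R/\tau)^{(d-1)/q}$ points in any ball of radius $R$, such that $\operatorname{dist}(x,T)\le R$ implies $\operatorname{dist}(x,H)\le R+\tau$.*

*Construction.* Put $\tau=\gamma\log n$ and $r=\gamma(\log n)^{3/\beta}$, so that $\bar\gamma=3r$. Peel the sample by setting $T_0=\mathbf X'_m$ and

$$T_{k+1}=\{a\in T_k:\ \operatorname{dist}(x,T_k)\le r-3\tau\text{ whenever }\|x-a\|\le r\}.$$

Let $k_*$ be the largest integer with $2^{-k_*}\ge r$. For $0\le k\le k_*$, obtain $H_k\subseteq T_k$ from Lemma 9 with $R=2^{-k}$. The prototypes are a maximal $\gamma$-separated subset of $\bigcup_kH_k$. If they do not form a $(\gamma,\bar\gamma)$-net, use the greedy net instead.

*Covering.* Except with probability $C\tau^{-d}e^{-c(\log n)^d}\le n^{-2}$, every point of $\mathcal S$ is within $\tau$ of $\mathbf X'_m$. We claim that then $\operatorname{dist}(z,T_{k_*})\le r$ for all $z\in\mathcal S$.

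Suppose this fails at $z$. Each sample point $a\in B_r(z)$ is then peeled at some step $k<k_*$. So it has a witness $x$ with $\|x-a\|\le r$ and $\operatorname{dist}(x,T_k)>r-3\tau$. Let $E_k\subset B_{2r}(z)$ consist of one witness for each such point peeled at step $k$. Then

$$\mathcal S\cap B_{r/2}(z)\subseteq\bigcup_{k<k_*}\{y:\ r-4\tau<\operatorname{dist}(y,E_k)\le r+\tau\}.$$

For finite $E$ and $0<s'<s$, we have the parallel-set inequality of Kneser (1951),

$$\lambda\{\operatorname{dist}(\cdot,E)\le s\}\le(s/s')^d\,\lambda\{\operatorname{dist}(\cdot,E)\le s'\}.$$

It holds in $\ell_p$ because, by (2), each Voronoi cell of $E$ is mapped into itself by a contraction toward its center. Each set in the union above therefore has volume at most $C\tau r^{d-1}$. Their total is at most $Ck_*\tau r^{d-1}\le Cr^d/\log n$, which contradicts strong density.

The claim and Lemma 9 place a prototype within $2^{-k_*}+\tau+\gamma\le3r$ of every point of $\mathcal S$. So the greedy fallback is not used on this event.

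*Counting.* Apply Lemma 6 with radius $\bar\gamma$ to a cover of $\mathcal S$. Except with probability $n^{-2}$, every prototype satisfies $\Delta_{Y(a)}(a)\le A\bar\gamma^\beta$. Assume this as well.

Let $a\in H_{k+1}$ be a prototype and put $R=2^{-k}$. Consider any $x$ with $\|x-a\|=R+3\tau$. Apply the definition of $T_{k+1}$ to the point of $[a,x]$ at distance $r$ from $a$. This gives $\operatorname{dist}(x,T_k)\le R$. Hence some prototype lies within $R+\tau+\gamma<\|x-a\|$ of $x$. By (E), all neighbors of $a$ are within $4(R+3\tau)\le8R$ of it.

If $a$ survives because one of these neighbors has a different label, then two labels $j$ satisfy $\Delta_j(a)\le CR^\beta$. Thus $\eta(a)\le CR^\beta$. By (P) and Lemma 9, the number of such survivors in $H_{k+1}$ is at most

$$CR^{\alpha\beta-d}(R/\tau)^{(d-1)/q}\le C\left(\gamma^{\alpha\beta-d}+\gamma^{-(d-1)/q}\right).$$

The last step uses $\tau\ge\gamma$ and the fact that a power of $R\in[\gamma,1]$ is largest at an endpoint. The set $H_0$ obeys the same bound because $\mathcal S$ is bounded. There are $O(\log n)$ layers, and the exceptional events contribute $O(1)$ to the expectation. ∎

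### Proof of Lemma 9

Rescale so that $R=1$. Let $h=c_2\tau^{1/q}$ for a small constant $c_2\le1/2$, and let $\zeta=h^{2-q}/(4K)$. To each $x$ with $1/2\le\operatorname{dist}(x,T)\le1$, attach a triple $(a,u,w)$. Here $a$ is a nearest point of $T$, $u$ is the normal in (3), and $w=a+\zeta u$.

For two triples, adding the two instances of (4) gives

$$\langle w'-w,a'-a\rangle\ge|a'-a|^2-\tfrac12h^{2-q}|a'-a|^q.$$

The right side is at least $\frac12|a'-a|^2$ when $|a'-a|\ge h$. Hence, with $\omega=\max\{h,|w-w'|\}$,

$$|a-a'|\le2\omega,\qquad \zeta|u-u'|\le3\omega.\tag{8}$$

Choose a maximal family of triples whose points $w$ are at Euclidean distance at least $h$ from each other. Let $H$ consist of their points $a$, together with a maximal $1/2$-separated subset of $T$.

*Approximation.* If $\operatorname{dist}(x,T)<1/2$, then $\operatorname{dist}(x,H)\le1$. If $1/2\le\operatorname{dist}(x,T)\le1$, some chosen triple satisfies $|w-w'|\le h$. By (8), $|a-a'|\le2h$ and $|u-u'|\le Ch^{q-1}$. So by (4),

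$$\langle u,a-a'\rangle\le\langle u',a-a'\rangle+Ch^q\le Ch^q.$$

Now (3) gives $\|x-a'\|\le1+Ch^q\le1+\tau$, provided $c_2$ is small.

*Size.* Split the chosen triples with $a$ in a given unit ball into $C$ classes, within each of which $a$ and $u$ vary by at most a small constant $\varepsilon$. Let $e$ be one of the normals in a class. For two triples of that class, (4) and the orthogonality of $u+u'$ to $u-u'$ give

$$|\langle e,a-a'\rangle|\le(\varepsilon+K\varepsilon^{q-1})|a-a'|,\qquad |\langle e,u-u'\rangle|\le\varepsilon|u-u'|.$$

By (8), $|\langle e,w-w'\rangle|\le|w-w'|/2$ when $\varepsilon$ is small. The projections of the points $w$ onto $e^\perp$ are thus $h/2$-separated, and they lie in a set of bounded diameter. Each class therefore has at most $Ch^{1-d}\le C\tau^{-(d-1)/q}$ members. The $1/2$-separated set adds at most $C$ points per unit ball. ∎
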